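# A Sharp Cover–Hart Inequality for Supervised Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional supervised manifold learning (FSML) classifier of Tan and Zang adds a label penalty of strength $\xi$ to geodesic distances, embeds the training curves in $\mathbb R^p$ by multidimensional scaling, interpolates the embedding, and takes a $k$-NN vote. Their theory requires $\xi\to0$, but the penalty used in practice is far from zero. We ask by what factor the limiting risk can exceed the Bayes risk when $\xi$ is fixed. We assume two classes, classical scaling, $k=o(n)$, and consistent distance estimation and interpolation.

On an arc of length $L$, with equally likely classes and $p=1$, the worst-case factor is exactly
$$\frac{\{L+\xi/(L+\sqrt\xi)\}^2}{\xi-L^2}$$
for $\xi>L^2$, and it is infinite for $0<\xi\le L^2$. For each $0<\xi<L^2$, there are smooth distributions with Bayes risk arbitrarily near zero and limiting risk arbitrarily near one. For $p=1$, the same formula holds on every compact connected manifold of diameter $L$ once $\xi$ exceeds an explicit bound depending on the class probabilities. On manifolds isometric to a convex body in $\mathbb R^d$, the factor is $1+O(1/\xi)$ for $p=2$ and large $\xi$, but it is infinite for every $\xi>0$ when $3\le p\le d+1$.

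## 1 Introduction

Functional data often lie on a manifold of low dimension, so it is natural to unfold the manifold before classifying (Tenenbaum et al., 2000; Chen and Müller, 2012). Supervised versions of the Isomap also lengthen the distances between observations with different labels (Vlachos et al., 2002; Geng et al., 2005). Tan and Zang (2025) developed such a method for functional data, using the proximity
$$
D\{(x,y),(x',y')\}=d_{\mathcal M}(x,x')+\frac{\xi\,\mathbb 1\{y\ne y'\}}{d_{\mathcal M}(x,x')+\sqrt\xi},\tag{1.1}
$$
where $d_{\mathcal M}$ is the geodesic distance. They proved that the resulting $k$-NN classifier is asymptotically optimal under conditions that include $\xi\to0$. In applications they select $\xi$ by cross-validation, and in two of their simulation models the error is smallest at $\sqrt\xi=20$.

The ordinary nearest neighbor rule is inconsistent, but its limiting risk is at most twice the Bayes risk (Cover and Hart, 1967). In this article, we ask whether the FSML has a guarantee of this kind at a fixed penalty, and what the best constant is.

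The answer depends on both the penalty and the embedding dimension. On an arc with balanced classes, a positive penalty admits a finite constant exactly when $\sqrt\xi$ exceeds the length of the arc, and we find that constant. Below this threshold, the classifier can be wrong almost every time on a problem that is almost noiseless. On a manifold isometric to a convex body, with the usual choice $p=d$, a large penalty admits a finite constant if and only if $d\le2$.

The closest earlier theory is that of Vural and Guillemot (2018). They bound the error of supervised embeddings when the classes are separated by a margin that is large relative to the variation of the interpolator. We allow overlapping classes and compare with the Bayes risk. Hajderanj et al. (2021) study how label-based dissimilarities affect neighborhoods and classification error. More recently, Luo (2026) analyzed a supervised Laplacian embedding that is a function of the predictor alone, and Tan et al. (2026) used a distance that does not involve labels.

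For multidimensional scaling (MDS) itself, Little et al. (2019) give conditions for recovering clusters, and Sonthalia et al. (2021) show that extra coordinates can degrade the embedding of a non-Euclidean metric. We use the population version of MDS studied by Kroshnin et al. (2022) and Lim and Mémoli (2022). We know of no earlier determination of the worst-case risk ratio for a label-penalized embedding.

Section 2 describes the model and gives an example. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Supervised Manifold Learning with a Fixed Penalty

### 2.1 Model and Assumptions

Let $\mathcal M\subset L^2(\mathcal T)$ be a compact connected Riemannian manifold, possibly with boundary, of dimension $d\geq1$ and geodesic diameter $L$. We call $\mathcal M$ *flat* if it is isometric to a convex body in $\mathbb R^d$, and we then identify it with that body. This corresponds to the isometric chart assumed by Tan and Zang, and it allows $\mathcal M$ to be curved in $L^2(\mathcal T)$. An *arc* is a flat manifold with $d=1$.

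Let $W_i=(X_i,Y_i)$, $i=0,\dots,n$, be independent with law $P$ on $\mathcal W=\mathcal M\times\{0,1\}$, where $W_0$ is the test observation. Write $\eta(x)=P(Y=1\mid X=x)$ and $\pi_y=P(Y=y)$, and name the classes so that $0<\pi_1\le1/2$. We call $P$ *regular* if $X$ has a positive continuous density and $\eta$ is continuous.

The FSML inserts symmetric estimates $\hat d_{\mathcal M}(X_i,X_j)$ into (1.1) and applies classical MDS to obtain $\hat Z_1,\dots,\hat Z_n\in\mathbb R^p$. It maps the test curve to $\hat\mu(X_0)=\sum_{i=1}^n\omega_i\hat Z_i$ by a linear smoother. The prediction $\hat H(X_0)$ is the majority label among the $k$ points $\hat Z_i$ nearest to $\hat\mu(X_0)$. Everything the procedure observes is conditionally independent of $Y_0$ given $X_0$.

We assume the following for every regular $P$.

*Assumption 1.* $\max_{i,j}|\hat d_{\mathcal M}(X_i,X_j)-d_{\mathcal M}(X_i,X_j)|=o_p(1)$.

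*Assumption 2.* $\sum_i|\omega_i|=O_p(1)$, and $\sum_i\omega_i\varphi(W_i)=E\{\varphi(W_0)\mid X_0\}+o_p(1)$ for each continuous $\varphi$ on $\mathcal W$.

*Assumption 3.* $k\ge1$ and $k/n\to0$.

Assumptions 1 and 2 say that the auxiliary estimators are consistent. Suppose, for example, that the weights depend only on $X_0,\dots,X_n$, sum to one, vanish outside a shrinking neighborhood of $X_0$, and satisfy $\sum|\omega_i|=O_p(1)$ and $\sum\omega_i^2=o_p(1)$. These are the usual properties of kernel and local linear weights, and they imply Assumption 2 by Chebyshev's inequality.

Let $\mathcal R_n=P\{\hat H(X_0)\ne Y_0\}$, let $H^*$ be the Bayes classifier, and let $\mathcal R^*=E\min\{\eta(X),1-\eta(X)\}$. We study the *Cover–Hart constant*
$$
\mathcal C_p(\xi,\pi_1)=\sup\Big\{\frac{\limsup_n\mathcal R_n}{\mathcal R^*}:\ P\text{ regular},\ P(Y=1)=\pi_1\Big\}.
$$

### 2.2 Population Embedding and an Example

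With $r=d_{\mathcal M}(x,x')$, squaring (1.1) gives
$$
D^2=r^2+\mathbb 1\{y\ne y'\}\{\xi+g(r)\},\qquad g(r)=\frac{\xi r^2}{(\sqrt\xi+|r|)^2}.\tag{2.1}
$$
For $\xi\ge L^2$, put
$$
h=\xi+L^2+g(L),\qquad \ell=\xi-L^2,\qquad \theta=\frac{h-\ell}{h+\ell}=\frac{2L^2+g(L)}{2\xi+g(L)},
$$
and
$$
K_\xi=\frac h\ell=\frac{1+\theta}{1-\theta}=\frac{\{L+\xi/(L+\sqrt\xi)\}^2}{\xi-L^2},
$$
with $K_{L^2}=\infty$.

For any law $P$ on $\mathcal W$ and any $u\in L^2(P)$ with mean zero, define
$$
(Tu)(w)=-\tfrac12E\{D^2(w,W)u(W)\}+c_u,\qquad w\in\mathcal W,\tag{2.2}
$$
where $c_u$ makes the mean zero. This operator is compact and self-adjoint. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues, padded with zeros.

If $\lambda_p>0$, let $\mathcal F(P)$ be the set of maps $F=(\lambda_j^{-1/2}Tu^{(j)})_{j\le p}$, where the $u^{(j)}$ are corresponding orthonormal eigenfunctions. These maps are defined on all of $\mathcal W$, as in the add-a-point formula of Gower (1968). For an empirical law they give classical MDS. If $\lambda_p>\lambda_{p+1}$, they differ only by orthogonal transformations. We write $F_y=F(\cdot,y)$, and similarly $u_y=u(\cdot,y)$.

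**Example 1.** Let $p=1$ and $\xi\ge L^2$. Put class 0 at $x^0$ and class 1 at $x^1$, where $d_{\mathcal M}(x^0,x^1)=L$. Up to an affine map,
$$F(w)=D^2\{w,(x^0,0)\}-D^2\{w,(x^1,1)\},$$
so
$$
F_0(x^0)=-h,\qquad F_0(x^1)=-\ell,\qquad F_1(x^0)=\ell,\qquad F_1(x^1)=h.
$$
Now add a little class 1 mass everywhere, and a small noisy region near $x^1$ in which $\eta=\eta_0$. A test point in that region is sent to about $\eta_0h-(1-\eta_0)\ell$. When this number is positive, its nearest training points have label 1. Thus class 1 is predicted even when the odds against it are almost $K_\xi$.

## 3 Theoretical Properties

Assumptions 1 to 3 are in force throughout. We first identify the limit of the vote. Let $S_y$ be the support of $X$ given $Y=y$, and set
$$m_F(x)=\eta(x)F_1(x)+\{1-\eta(x)\}F_0(x).$$
Let $A_y$ be the set of $x$ such that, for every $F\in\mathcal F(P)$, the point $m_F(x)$ is strictly closer to $F_y(S_y)$ than to $F_{1-y}(S_{1-y})$.

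**Proposition 1.** *If $P$ is regular and $\lambda_p>0$, then $P\{X_0\in A_y,\ \hat H(X_0)\ne y\}\to0$ for $y=0,1$.*

A training point lands on one of the two sets $F_y(S_y)$, while a test point lands on an average of two such positions. When that average is closer to one set, a larger $k$ does not change the outcome. The next result controls the position of the two sets.

**Proposition 2.** *Let $\xi>L^2$, and let $P$ be any law on $\mathcal W$. Suppose that either*

*(a) $\theta<\pi_1$, which holds in particular if $\xi\ge3L^2/(2\pi_1)$; or*

*(b) $\mathcal M$ is an arc and $\pi_1=1/2$.*

*Then $\lambda_1>\lambda_2$. With a suitable sign, the leading eigenfunction $u=\lambda_1^{-1}Tu$ satisfies $u_1>u_0$ on $\mathcal M$ and, for all $x,x'\in\mathcal M$,*
$$
u_1(x')\ge(1-\theta)u_1(x)+\theta u_0(x),\qquad u_0(x')\le(1-\theta)u_0(x)+\theta u_1(x).\tag{3.1}
$$

Case (a) follows from a Perron–Frobenius argument, which shows that the sign of $u$ agrees with the label. That argument does not reach the threshold $\xi=L^2$. Case (b) instead controls the part of $u$ that has the wrong sign.

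**Theorem 1.** *For every $\mathcal M$, every $\pi_1$ and every $\xi\ge L^2$, we have $\mathcal C_1(\xi,\pi_1)\ge K_\xi$. If $\xi>L^2$ and (a) or (b) holds, then*
$$
\mathcal C_1(\xi,\pi_1)=\frac{\{L+\xi/(L+\sqrt\xi)\}^2}{\xi-L^2}.
$$
*In that case, for $p=1$ and every regular $P$,*
$$P\{\hat H(X_0)\ne H^*(X_0),\ |2\eta(X_0)-1|>\theta\}\to0.$$

The constant depends on the manifold only through its diameter, and it does not depend on $k$. As $\xi\to\infty$, $K_\xi=1+3L^2/\xi+O(\xi^{-3/2})$. Some values are given below.

| $\sqrt\xi/L$ | 1.1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $K_\xi$ | 11.83 | 2.89 | 1.81 | 1.32 | 1.11 | 1.03 |

For balanced classes and $\sqrt\xi\ge2L$, even $k=1$ improves on the classical factor 2. Zhang and Scott (2023) found a comparable band of noisy points, outside which decoding is optimal, for fixed embeddings of the labels alone.

We next consider smaller penalties.

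**Theorem 2.** *Let $\mathcal M$ be flat, $p=d$ and $\pi_1=1/2$. There is $\xi_0>0$ such that, for every $\xi\in(0,\xi_0)$ and every $\epsilon>0$, some regular law with $C^\infty$ class densities satisfies*
$$
\mathcal R^*<\epsilon,\qquad\liminf_n\mathcal R_n>1-\epsilon.
$$
*If $\mathcal M$ is an arc, one can take $\xi_0=L^2$.*

Theorems 1 and 2 together determine $\mathcal C_1(\xi,1/2)$ on an arc for every $\xi>0$. Theorem 2 does not contradict the theorem of Tan and Zang, who fix $P$ and let $\xi\to0$. It shows that no small fixed penalty is safe for all smooth distributions.

Finally, we turn to the embedding dimension.

**Theorem 3.** *Let $\mathcal M$ be flat.*

*(i) If $\pi_0\pi_1\xi\ge17dL^2$, then*
$$
\mathcal C_2(\xi,\pi_1)\le K_\xi+\frac{100\,dL^2}{(1-\theta)(\pi_0\pi_1)^3\,\xi}.
$$

*(ii) If $3\le p\le d+1$, then $\mathcal C_p(\xi,\pi_1)=\infty$ for every $\xi>0$ and every $\pi_1$.*

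Part (ii) arises because $D$ is not Euclidean. Four labeled points can span an almost degenerate tetrahedron whose short axis assigns an arbitrarily large coordinate to a fifth point. A small probability of the other label then carries a test point far from its own class.

## 4 Discussion

On a flat manifold, the losses above can be avoided by a small change. Drop $g$ from (2.1) and take $p=d+1$. This is the familiar device of appending the label as a coordinate, and $F$ becomes a rigid motion of $(x,\sqrt\xi y)$. Where $0<\eta<1$, the distances from $m_F(x)$ to $F_0(S_0)$ and $F_1(S_1)$ are $\sqrt\xi\,\eta(x)$ and $\sqrt\xi\{1-\eta(x)\}$. Where $\eta\in\{0,1\}$, the point $m_F(x)$ lies in the correct set only. The proof of Proposition 1 applies unchanged, so $\mathcal R_n\to\mathcal R^*$ for every regular $P$ and every fixed $\xi>0$.

Our results concern the worst case. The unfavorable laws have sharply peaked densities, and we make no claim about typical data sets. We have not determined the exact constant for $p=2$, nor for $p=1$ when $\xi>L^2$ and both (a) and (b) fail. More than two classes, and classifiers other than $k$-NN, are also not covered.

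## Appendix

### A Proof of Proposition 1

The following lemma is a uniform version of the stability argument of Kroshnin et al. (2022, Section 5). We set $g=0$ when $\xi=0$.

**Lemma 1.** *Let $P_m\to P$ weakly and $\xi_m\to\xi\ge0$, with $\lambda_p>0$ at the limit. Then the eigenvalues converge. Every sequence of embeddings for $(P_m,\xi_m)$ has a subsequence converging uniformly to a member of $\mathcal F(P)$, and the convergence is in $C^1$ if $\mathcal M$ is flat. Uniform convergence persists if symmetric errors tending uniformly to zero are added to the kernels $D^2$.*

*Proof.* Realize the laws on one probability space so that $W_m\to W$ almost surely. On this space the doubly centered kernels converge in $L^2$, so the operators converge in norm and the eigenvalues converge. The limit operator is compact and $\lambda_p>0$. Hence, along a subsequence, the first $p$ eigenfunctions converge in $L^2$ to orthonormal eigenfunctions of the limit.

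Insert these into (2.2). The kernel at $(w,W_m)$ converges to $D^2(w,W)$ boundedly and uniformly in $w$, which gives uniform convergence. In the flat case the same argument applies to the gradient of the kernel. That gradient is jointly continuous in $(x,x',\xi)$, because
$$
|g'(r)|=\frac{2\xi^{3/2}|r|}{(\sqrt\xi+|r|)^3}\le\min\{2|r|,\ 8\sqrt\xi/27\}.\tag{A.1}
$$
∎

Apply Lemma 1 to the empirical laws, along subsequences on which Assumption 1 holds almost surely. This gives random $F^n\in\mathcal F(P)$ with $\max_i\|\hat Z_i-F^n(W_i)\|=o_p(1)$. The set $\mathcal F(P)$ is compact in a finite-dimensional space of continuous maps, so Assumption 2 gives
$$\hat\mu(X_0)=m_{F^n}(X_0)+o_p(1).$$

Fix $\delta>0$ and consider those $x\in A_y$ for which the two distances defining $A_y$ differ by more than $2\delta$ for all $F$. By compactness, these sets exhaust $A_y$ as $\delta\downarrow0$. Cover $S_y$ by finitely many open balls, centered in $S_y$, on which every $F_y$ varies by less than $\delta$. With probability tending to one, each ball contains at least $k$ observations of class $y$. Thus, if $X_0$ is in the set under consideration, then outside an event of vanishing probability at least $k$ embedded points of class $y$ are closer to $\hat\mu(X_0)$ than every point of the other class. ∎

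### B Proof of Proposition 2

Let $E_y$ denote expectation given $Y=y$, and let $E_{yy'}$ refer to an independent pair from classes $y$ and $y'$. Put $Q(u)=\langle u,Tu\rangle$ and $\sigma=(Y-\pi_1)/\sqrt{\pi_0\pi_1}$. Let $\mathcal N$ be the space of functions with mean zero in each class, and set
$$\lambda_\perp=\sup\{Q(v):v\in\mathcal N,\ \|v\|\le1\}.$$
Then $\lambda_1\ge Q(\sigma)$ and $\lambda_2\le\lambda_\perp$. If $Q(\sigma)>\lambda_\perp$, the leading eigenvalue is simple and its eigenfunction is not orthogonal to $\sigma$.

Suppose $u$ has mean zero and $E(u\mathbb 1\{Y=1\})=1$. Let $\nu_1$ be $u\,dP$ on class 1, and let $\nu_0$ be $-u\,dP$ on class 0. Both are signed measures on $\mathcal M$ of total mass one, and
$$
2Tu=U-EU,\qquad U(w)=\int D^2\{w,(\cdot,0)\}\,d\nu_0-\int D^2\{w,(\cdot,1)\}\,d\nu_1.\tag{B.1}
$$

#### B.1 Case (a)

For $v\in\mathcal N$, the value $Q(v)$ is unchanged if we subtract $L^2/2$ from $D^2$ on pairs with equal labels and $(\xi+h)/2$ on the other pairs. The remainder is at most $L^2/2+\mathbb 1\{y\ne y'\}g(L)/2$ in absolute value. Therefore
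$$
\lambda_\perp\le L^2/4+g(L)/8=(h-\ell)/8.\tag{B.2}
$$
The condition $\theta<\pi_1$ gives $\ell>\pi_0(h-\ell)/(2\pi_1)$, so
$$
Q(\sigma)=\pi_0\pi_1\{E_{01}D^2-\tfrac12E_{00}D^2-\tfrac12E_{11}D^2\}\ge\pi_0\pi_1\ell>(h-\ell)/8.
$$

Let $\mathcal K$ be the closed cone of mean-zero functions that are nonnegative on class 1 and nonpositive on class 0. For a normalized $u\in\mathcal K$, both $\nu_y$ are probability measures. Hence, on all of $\mathcal M$,
$$
\ell\le U_1\le h,\qquad-h\le U_0\le-\ell.\tag{B.3}
$$
Since $\pi_0h\le(1+\pi_1)\ell$ and $\pi_1\le\pi_0$, we get $|EU|\le\ell$. Thus $T\mathcal K\subset\mathcal K$.

The normalized iterates $(T+\|T\|I)^m\sigma$ remain in $\mathcal K$ and converge to the leading eigenfunction. So (B.3) holds for this eigenfunction. The conclusions follow from $\ell>0$ and $(1-\theta)h-\theta\ell=\ell$. ∎

#### B.2 Case (b)

Rescale so that $\mathcal M=[0,1]$. By case (a), we may assume $1/2\le\theta<1$, which implies $1<\sqrt\xi<3/2$. Put $g_1=g(1)$. Then
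$$
g_1\le0.36,\qquad |g'|\le\tfrac49,\qquad 2\theta\xi=2+(1-\theta)g_1,\qquad g_1r^2\le g(r)\le g_1r\quad(0\le r\le1).
$$
The last inequality reduces to $(1-r)(\xi-r)\ge0$.

*Step 1: the spectral gap.* For $\rho\ge0$,
$$
1-\frac{\rho^2}{(1+\rho)^2}=\int_0^\infty(2-t)e^{-t-t\rho}\,dt=\int_{\mathbb R}\cos(\omega\rho)\Big\{\frac1\pi\int_0^\infty\frac{t(2-t)e^{-t}}{t^2+\omega^2}\,dt\Big\}d\omega .
$$
Because $\int_0^\infty t(2-t)e^{-t}dt=0$, we may subtract $(4+\omega^2)^{-1}$ from $(t^2+\omega^2)^{-1}$ in the inner integral. Its integrand then becomes nonnegative. So $g$ is a positive mixture of functions $1-\cos(\omega r)$, and $g(x-x')=\|\Phi(x)-\Phi(x')\|^2$ for a map $\Phi$ into a Hilbert space.

Let $V_y=E_y\|\Phi-E_y\Phi\|^2$, so that $V_0+V_1\le E_{01}g$. For $v\in\mathcal N$ with $\|v\|\le1$, the Cauchy–Schwarz inequality gives
$$
Q(v)=\{E(Xv)\}^2+\tfrac12\langle E_0(v\Phi),E_1(v\Phi)\rangle\le\tfrac14+\tfrac12\sqrt{V_0V_1}\le\tfrac14(1+E_{01}g).
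$$
On the other hand, $Q(\sigma)\ge(\xi+E_{01}g)/4$. Hence $Q(\sigma)>\lambda_\perp$.

Write $\lambda=\lambda_1$, and write the normalized leading eigenfunction as $u=2\sigma+v$ with $v\in\mathcal N$. Pairing $(\lambda-T)u=0$ with $2\sigma-v$ gives
$$4\{\lambda-Q(\sigma)\}=\lambda\|v\|^2-Q(v)\ge(\lambda-\lambda_\perp)\|v\|^2,$$
so $\|v\|\le2$.

Put $a=\int x\,d\nu_1-\int x\,d\nu_0$. By (B.1), for a constant $c_0$,
$$
\begin{aligned}
2\lambda u_1(x)&=c_0+2ax+\xi+\int g(x-\cdot)\,d\nu_0,\\
2\lambda u_0(x)&=c_0+2ax-\xi-\int g(x-\cdot)\,d\nu_1.
\end{aligned}\tag{B.4}
$$
In particular, $2\lambda(u_1-u_0)\ge2\xi-g_1E|u|\ge2-0.36\sqrt8>0$.

*Step 2: a continuity argument.* Define the slacks in (3.1) by
$$
\begin{aligned}
\Delta_1(x,x')&=2\lambda\{u_1(x')-(1-\theta)u_1(x)-\theta u_0(x)\},\\
\Delta_0(x,x')&=2\lambda\{(1-\theta)u_0(x)+\theta u_1(x)-u_0(x')\}.
\end{aligned}
$$
By (B.4),
$$
\begin{aligned}
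\Delta_1(x,x')={}&2a(x'-x)+2+(1-\theta)g_1\\
&+\int\{g(x'-\cdot)-(1-\theta)g(x-\cdot)\}\,d\nu_0+\theta\int g(x-\cdot)\,d\nu_1.
\end{aligned}\tag{B.5}
$$
The formula for $\Delta_0$ is the same, with $\nu_0,\nu_1$ exchanged and $a$ replaced by $-a$. Let $\Delta$ be the minimum of both slacks. If $\nu_0$ and $\nu_1$ are probability measures on $(0,1)$, then $\Delta\ge2-2|a|>0$.

Replace $X$ by $\frac12+\rho(X-\frac12)$ for $0\le\rho\le1$. By Step 1 and Lemma 1, $\Delta$ is continuous in $\rho$. It is positive at $\rho=0$. To prove $\Delta\ge0$ at $\rho=1$, it therefore suffices to rule out $\Delta=0$ for laws with $0<X<1$.

*Step 3: consequences of $\Delta=0$.* Suppose $\Delta=0$ for such a law. Then $\min u_1\ge\max u_0$, and the $\nu_y$ are not both probability measures. After exchanging the labels and the sign of $u$ if necessary,
$$t:=\max u_0>0.$$
Now $\nu_1$ is a probability measure and $t\le E_1u=2$. Write the Jordan decomposition as $\nu_0=\nu_0^+-\nu_0^-$. Since $(v-2)_+\le v^2/8$, the mass $\beta$ of $\nu_0^-$ is at most $1/2$.

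One slack vanishes, so (B.5) and its counterpart give
$$2|a|\ge2-(2-\theta)g_1\beta\ge1.73.$$
Reflect the interval if necessary so that $a>0$. By (B.4),
$$
u_0',\,u_1'\ge\kappa:=(2a-8/9)/(2\lambda)>0.
$$
Thus $t=u_0(1)$, and either $\Delta_1(1,0)=0$ or $\Delta_0(0,1)=0$.

Put $M=2a+g_1$. We have $u_0(0)\le E_0u=-2\le-t$. Combining this with (B.4), and then with $\Delta_0(0,1)\ge0$, gives
$$
2t\le\frac M{2\lambda},\qquad u_1(0)\ge\Big(\frac2\theta-1\Big)t\ge(3-2\theta)t.\tag{B.6}
$$

*Step 4: the vanishing slack.* Use the coordinate $z=x$ on class 0 and $z=1-x$ on class 1. Then $a=1-\int z\,d\nu_0-\int z\,d\nu_1$. Set
$$
\bar z_y=E_yz,\qquad\Psi=E_1\{z(1-z)\}>0,\qquad J=\int z\,d\nu_0^+\ge0.
$$
Formula (B.5) and its counterpart become
$$
\Delta_1(1,0)=\int\gamma^+d\nu_0+\int\gamma^-d\nu_1,\qquad\Delta_0(0,1)=\int\gamma^-d\nu_0+\int\gamma^+d\nu_1,
$$
where
$$\gamma^-=2z+\theta g(z),\qquad \gamma^+=2z+g(z)+(1-\theta)\{g_1-g(1-z)\}.$$
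Let $c=2+(3-2\theta)g_1\le2.72$. The bounds on $g$ give
$$
2z\le\gamma^-\le\gamma^+\le cz,\qquad(3-2\theta)\gamma^-\ge\gamma^-+4(1-\theta)z\ge cz-g_1z(1-z).
$$
Also, $\int z\,d\nu_0^-\le t\bar z_0/2$, and $u_1\ge(3-2\theta)t+\kappa(1-z)$ by (B.6). Whichever slack vanishes, we obtain
$$
0\ge\tfrac12E_1(\gamma^-u_1)+2J-\tfrac t2c\bar z_0\ge\tfrac t2\{c(\bar z_1-\bar z_0)-g_1\Psi\}+\kappa\Psi+2J.\tag{B.7}
$$

*Step 5: centering.* Let $\chi(z,z')=g(1-z-z')-g(z')$. Then
$$
0\le g(1-z)-\chi(z,z')\le(4/9+g_1)z'\le z'.
$$
For the first inequality, note that $|1-z-z'|\le\max(1-z,z')$. By (B.4), at points with coordinate $z$ in the respective classes,
$$
\begin{aligned}
2\lambda(t-u_0)&=2a(1-z)+\int\chi(z,\cdot)\,d\nu_1\le M(1-z),\\
2\lambda(u_1-\min u_1)&=2a(1-z)+\int\chi(z,\cdot)\,d\nu_0\ge M(1-z)-g_1z(1-z)-J.
\end{aligned}
$$
Since $E_0(t-u_0)=t+2\ge E_1(u_1-\min u_1)$, it follows that $M(\bar z_1-\bar z_0)\ge-g_1\Psi-J$. Substitution in (B.7) yields
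$$
0\ge\Psi\Big\{\kappa-\frac{tg_1}2\Big(1+\frac cM\Big)\Big\}+J\Big\{2-\frac{tc}{2M}\Big\}.
$$
The second coefficient is positive, because $t\le2$ and $c/M\le2.72/1.73<2$. By (B.6), $2\lambda$ times the first coefficient is at least
$$
2a-\tfrac89-\tfrac{g_1}4(M+c)\ge0.91\times1.73-\tfrac89-0.09\times3.08>0.
$$
This contradicts $\Psi>0$. ∎

### C Proof of Theorem 1

By Proposition 1, for any $0<\eta_*\le1/2$,
$$
\{\eta<\eta_*\}\subset A_0\ \text{ and }\ \{\eta>1-\eta_*\}\subset A_1\quad\Longrightarrow\quad\limsup_n\mathcal R_n\le\frac{1-\eta_*}{\eta_*}\mathcal R^*.\tag{C.1}
$$
Indeed, on the remaining set the conditional risk is at most $1-\eta_*$, and the conditional Bayes risk is at least $\eta_*$.

*Upper bound.* The map $F$ is a multiple of $u$, so we may compute distances with $u$. Let $\eta(x)<(1-\theta)/2$ and $G=u_1(x)-u_0(x)>0$. Then $x\in S_0$, so $u_0(x)+\eta(x)G$ is within $\eta(x)G$ of $u_0(S_0)$. By (3.1), its distance from $u_1(S_1)$ is at least $\{1-\theta-\eta(x)\}G$, which is larger. Hence $x\in A_0$. The other class is symmetric. Proposition 1 and (C.1), with $\eta_*=(1-\theta)/2$, give the upper bound and the last assertion of the theorem.

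*Lower bound.* The following lemma makes Example 1 precise.

**Lemma 2.** *Let $P^0$ have finite support, class probabilities $\pi_0,\pi_1$, and $\lambda_p>0$. Let $\mathcal X_0$ be its class 0 support, and let $x^*\in\mathcal M$ and $0<\eta_0<1/2$. Suppose that, for every $F\in\mathcal F(P^0)$, the point $\eta_0F_1(x^*)+(1-\eta_0)F_0(x^*)$ is strictly closer to $F_1(\mathcal M)$ than to $F_0(\mathcal X_0\cup\{x^*\})$. Then $\mathcal C_p(\xi,\pi_1)\ge(1-\eta_0)/\eta_0$.*

*Proof.* Take smooth probability densities $q_0,q_1,q_*$ with disjoint supports, obtained from the two conditional laws of $P^0$ and from $\delta_{x^*}$ by moving mass a distance of at most $r$. Let $q$ be the uniform density. Define the joint density $f_y(x)$ of $(X,Y)$ by
$$
\begin{aligned}
f_0&=\{\pi_0-(1-\eta_0)\delta\}q_0+(1-\eta_0)\delta q_*,\\
f_1&=(\pi_1-\eta_0\delta-\delta^2)q_1+\eta_0\delta q_*+\delta^2q.
\end{aligned}
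$$
This law is regular, and $\mathcal R^*=\int\min(f_0,f_1)\le\eta_0\delta+\delta^2$. Moreover, $S_1=\mathcal M$ and $S_0$ lies within $r$ of $\mathcal X_0\cup\{x^*\}$.

Fix $r$ small. By Lemma 1, for all small $\delta$, each $x$ in the support of $q_*$ with $\eta(x)$ in a fixed neighborhood of $\eta_0$ belongs to $A_1$. As $\delta\to0$, we have $\eta\to\eta_0$ on $\{q_*>0\}$. Proposition 1 therefore gives $\liminf_n\mathcal R_n\ge(1-\eta_0)\delta\{1-o(1)\}$. ∎

Apply the lemma to the two-point law of Example 1, with $x^*=x^1$ and $1<(1-\eta_0)/\eta_0<K_\xi$. The point $m=\eta_0h-(1-\eta_0)\ell$ lies in $(0,h)$. By connectedness, $F_1(\mathcal M)\supset[\ell,h]$, so the distance from $m$ to this set is at most $(\ell-m)_+$. Its distance from $\{-h,-\ell\}$ is $\ell+m$, which is larger. Letting $(1-\eta_0)/\eta_0\uparrow K_\xi$ completes the proof. ∎

### D Proof of Theorem 2

**Lemma 3.** *Let $\mathcal M$ be flat and $p=d$. Let $P^0$ have balanced classes and finitely many atoms $(x_j,y_j)$, where the $x_j$ are distinct interior points. Suppose that $\lambda_d>\lambda_{d+1}$ and that*

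1. *$F_0$ and $F_1$ are injective;*
2. *the points $z_j=F_{y_j}(x_j)$ are distinct, and $z_j\in F_{1-y_j}(\operatorname{int}\mathcal M)$;*
3. *$F_0(x_j)\ne F_1(x_j)$ for every $j$.*

*Then the conclusion of Theorem 2 holds for this $\xi$.*

*Proof.* Let $x_j'=F_{1-y_j}^{-1}(z_j)$. By condition 2, this is not an atom of class $1-y_j$. Choose small disjoint closed balls $B_j$ about the $x_j$, with $x_j'\notin B_i$ whenever $y_i\ne y_j$. Let $b_y$ be a smooth probability density vanishing exactly on the balls $B_j$ with $y_j=y$, and let $G_y$ be its support.

Injectivity gives $z_j\notin F_{y_j}(G_{y_j})$. It also shows that $F_{1-y_j}$ has degree $\pm1$ at $z_j$ on a small ball about $x_j'$ inside $G_{1-y_j}$. Hence there are disjoint neighborhoods $N_j$ of the $z_j$ such that every continuous $\tilde F$ uniformly close to $F$ satisfies
$$
N_j\subset\tilde F_{1-y_j}(G_{1-y_j}),\qquad N_j\cap\tilde F_{y_j}(G_{y_j})=\emptyset.\tag{D.1}
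$$

Let $a_j$ be the masses of the atoms, and let $q_j$ be a smooth density supported within $r$ of $x_j$. Define a balanced regular law by
$$
f_y=(1-\delta)\sum_ja_j\big[(1-\epsilon)\mathbb 1\{y=y_j\}+\epsilon\mathbb 1\{y\ne y_j\}\big]q_j+\frac\delta2b_y.
$$
Its Bayes risk is at most $\epsilon+\delta$. The set $S_y$ is the union of $G_y$ and the supports of those $q_j$ with $y_j=y$. For small $\epsilon,r,\delta$, Lemma 1 shows that the embedding $\tilde F$ is unique up to an orthogonal map and can be chosen $C^1$-close to $F$.

Take $x\in\operatorname{supp}q_j$ with $P(Y\ne y_j\mid X=x)\in[\epsilon,2\epsilon]$. Then $m_{\tilde F}(x)\in N_j$, so this point belongs to $\tilde F_{1-y_j}(S_{1-y_j})$ by (D.1). It does not belong to $\tilde F_{y_j}(S_{y_j})$, for the following reasons.

- The image of $G_{y_j}$ is excluded by (D.1).
- For $i\ne j$ with $y_i=y_j$, the image of $\operatorname{supp}q_i$ lies in $N_i$.
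- The image of $\operatorname{supp}q_j$ has diameter $O(r)$. By condition 3, $\|m_{\tilde F}(x)-\tilde F_{y_j}(x)\|$ is at least a fixed positive multiple of $\epsilon$. It suffices to take $r/\epsilon$ small.

Thus $x\in A_{1-y_j}$. For fixed $\epsilon$ and $r$, such points have total probability tending to one as $\delta\to0$. Proposition 1 gives $\liminf_n\mathcal R_n\ge1-2\epsilon-o(1)$. Since $\epsilon$ can be arbitrarily small, the lemma follows. ∎

*Arcs with $0<\xi<L^2$.* Choose interior points $x_-<x_+$ with $L_0=x_+-x_->\sqrt\xi$. Let $\tau=\pm1$ at $x_\pm$, and give the four labeled points masses $(1+\rho\sigma\tau)/4$. On these points, with $g_0=g(L_0)$,
$$
-4D^2=\text{const}+(2L_0^2+g_0)\tau\tau'+(2\xi+g_0)\sigma\sigma'-g_0\sigma\tau\sigma'\tau'.
$$
At $\rho=0$, the leading eigenvalue is simple, with eigenfunction $\tau$. Then $F_0=F_1$ is proportional to
$$
(x-x_-)^2-(x-x_+)^2+\tfrac12\{g(x-x_-)-g(x-x_+)\}.
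$$
By (A.1), the derivative of this function is at least $2L_0-8\sqrt\xi/27>0$.

For small $\rho>0$, simplicity and the symmetry $(\tau,\sigma)\mapsto(-\tau,-\sigma)$ show that the leading eigenfunction is proportional to $\tau+b\sigma$, with $b$ small. The eigenvalue equation gives
$$8\lambda_1b=(2\xi+g_0)(b+\rho),$$
so $b\ne0$. Together with Lemma 1, this proves conditions 1 to 3, and the derivatives of $F_0,F_1$ do not vanish. By Lemma 1, these properties persist when the class 1 atoms are moved slightly to make all four locations distinct. Lemma 3 now applies.

*General $d$.* Fix distinct interior points $x^0,x^1$. Put mass $1/2$ with label 0 at $x^0$, and spread mass $1/2$ with label 1 over $d+1$ affinely independent points very near $x^1$. At $\xi=0$, we have $\lambda_d>\lambda_{d+1}=0$, and $F_0=F_1=x-EX$ up to an orthogonal map. Lemma 1 and convexity give conditions 1 and 2 for small $\xi$.

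With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, equation (2.2) gives
$$
\xi^{-1}\Lambda\{F_1(x_j)-F_0(x_j)\}=\tfrac12E\big[\sigma\{1+g(\|x_j-X\|)/\xi\}F(W)\big].
$$
As $\xi\downarrow0$, the norm of the right side tends to the norm of
$$E\{\sigma(X-EX)\}-\tfrac12a_j(2y_j-1)(x_j-EX).$$
This vector is close to $(1-a_j/2)(x^1-x^0)/2\ne0$. So condition 3 holds for all small $\xi>0$, and Lemma 3 applies. ∎

### E Proof of Theorem 3

#### E.1 Two Coordinates

Put $\zeta=\pi_0\pi_1\xi\ge17dL^2$ and $V=E\|X-E(X\mid Y)\|^2\in(0,L^2]$. The hypothesis implies $\theta<\pi_1$ and $h\le2\ell$, so Section B.1 applies. Flatness gives $Q(\sigma)\ge\zeta$. Write $\operatorname{osc}$ for the maximum minus the minimum over $\mathcal W$.

By (A.1), each map $x\mapsto D^2\{w,(x,y)\}$ is $4L$-Lipschitz. Therefore, for $v\in\mathcal N$ with $\|v\|\le1$,
$$
\operatorname{osc}(Tv)\le4L\sqrt V,\qquad|\langle\sigma,Tv\rangle|\le2L\sqrt V.\tag{E.1}
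$$

One class contributes at least $V/2$ to $V$. Let $v_0\in\mathcal N$ be its first principal component score, set to zero on the other class and normalized. Then $Q(v_0)=\|E(Xv_0)\|^2\ge V/(2d)$. For $\alpha^2+\beta^2=1$, (E.1) gives
$$
Q(\alpha\sigma+\beta v_0)\ge\alpha^2\zeta-4L\sqrt V|\alpha\beta|+\frac{\beta^2V}{2d}\ge\alpha^2(\zeta-16dL^2)+\frac{\beta^2V}{4d}\ge\frac V{4d}.
$$
Hence $\lambda_2\ge V/(4d)$.

Write any unit eigenfunction for $\lambda_2$ as $b\sigma+v$ with $v\in\mathcal N$. Then $b\{Q(\sigma)-\lambda_2\}=-\langle\sigma,Tv\rangle$. Since $\lambda_2\le\zeta/2$ by (B.2), we get $|b|\le4L\sqrt V/\zeta$. Also, $\operatorname{osc}(T\sigma)\le\sqrt{\pi_0\pi_1}\,h\le\xi$ by (B.1) and (B.3). The second coordinate therefore satisfies
$$
\operatorname{osc}F^{(2)}\le\frac{4L\sqrt V\,(\xi/\zeta+1)}{\sqrt{V/(4d)}}\le B:=\frac{10L\sqrt d}{\pi_0\pi_1}.
$$

With a suitable sign, the first coordinate is $\alpha U$ plus a constant, where $\alpha>0$ and $U$ satisfies (B.3). Its variance is $\lambda_1\ge\zeta$, so $\alpha h\ge\sqrt\zeta$. Hence
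$$G=F_1^{(1)}(x)-F_0^{(1)}(x)\ge2\alpha\ell\ge\sqrt\zeta.$$

If $\eta(x)<1/2$, the distance from $m_F(x)$ to $F_0(S_0)$ is at most
$$\eta(x)\sqrt{G^2+B^2}\le\eta(x)G(1+B^2/\zeta).$$
By (3.1), its distance to $F_1(S_1)$ is at least $\{1-\theta-\eta(x)\}G$. The other class is symmetric. So (C.1) applies with $\eta_*=(1-\theta)/(2+B^2/\zeta)$, which gives (i). ∎

#### E.2 Three or More Coordinates

Place the origin in the interior of $\mathcal M$, let $e_1,\dots,e_d$ be the standard basis, and put $e_\alpha=e_1\cos\alpha+e_2\sin\alpha$ for an angle $\alpha\in(0,\pi/2)$. For small $r$, take the following $p+1$ atoms:

- class 0 at $\pm re_1$ and at $re_j$ for $3\le j\le p-1$;
- class 1 at $\pm re_\alpha$.

Give them positive masses with the required class probabilities, and call this law $P^0$.

On the $p$-dimensional space of signed measures of total mass zero on these atoms, define
$$[\nu,\nu']=-\tfrac12\iint D^2\,d\nu\,d\nu'.$$
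Changing the signs of the first two coordinates permutes the atoms and preserves $D$. Thus the even and odd measures are orthogonal for this form.

An even measure is determined by its mass $b$ on class 1 and its masses $c_j$ at $re_j$, $j\ge3$. By (2.1),
$$
[\nu,\nu]\ge r^2\sum c_j^2+\xi b^2-4r^2|b|\Big(|b|+2\sum|c_j|\Big).
$$
Fix $r$ so small that the form is positive definite on even measures, uniformly in $\alpha$.

The odd measures are spanned by $\nu^\pm=\mu_0\pm\mu_1$, where
$$\mu_0=\delta_{(re_1,0)}-\delta_{(-re_1,0)},\qquad \mu_1=\delta_{(re_\alpha,1)}-\delta_{(-re_\alpha,1)}.$$
Direct calculation gives $[\nu^+,\nu^-]=0$ and $[\nu^\pm,\nu^\pm]=8r^2\pm2c(\alpha)$, where
$$
c(\alpha)=4r^2\cos\alpha+g\{2r\cos(\alpha/2)\}-g\{2r\sin(\alpha/2)\}.
$$
This function decreases strictly from $4r^2+g(2r)$ to $0$ on $[0,\pi/2]$. Let $\alpha_0$ solve $c(\alpha_0)=4r^2$. For $\alpha>\alpha_0$ the whole form is positive definite, so $\lambda_p>0$. As $\alpha\downarrow\alpha_0$, we have $\varepsilon:=[\nu^-,\nu^-]\downarrow0$.

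The measures $\lambda_j^{-1/2}u^{(j)}dP^0$ form an orthonormal basis for $[\cdot,\cdot]$. Up to constants, the coordinates of $F$ are their potentials $-\frac12\int D^2(w,\cdot)\,d\nu$. Any other orthonormal basis gives a rigid motion of $F$. Choose the normalized $\nu^-$, the normalized $\nu^+$, and an orthonormal basis of the even measures.

As $\alpha\downarrow\alpha_0$, all coordinates except the first remain bounded on $\mathcal W$. The first is $\psi/\sqrt\varepsilon$, where $\psi$ is the potential of $\nu^-$. At the atoms, $\psi\in\{0,\pm\varepsilon/4\}$, and $\psi(re_\alpha,1)=-\varepsilon/4$. However,
$$
\psi(re_1,1)=2r^2(1-\cos\alpha)+g(2r)/2\ge g(2r)/2>0.
$$

Fix $\eta_0\in(0,1/2)$, and put $x^*=re_1$ and $m=\eta_0F_1(x^*)+(1-\eta_0)F_0(x^*)$. The first coordinate of $m$ tends to infinity, and so does its distance from the embedded class 0 atoms. By the intermediate value theorem on the segment from $re_\alpha$ to $re_1$, some point of $F_1(\mathcal M)$ has the same first coordinate as $m$ once $\varepsilon$ is small. So the distance from $m$ to $F_1(\mathcal M)$ remains bounded.

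Lemma 2 applies for $\alpha$ close to $\alpha_0$ and gives $\mathcal C_p(\xi,\pi_1)\ge(1-\eta_0)/\eta_0$. Letting $\eta_0\downarrow0$ proves (ii). ∎
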